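\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\Sz}{\operatorname{Sz}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\E}{\mathbb{E}}

\title{Weak Identification and the Number of Bootstrap Draws:\\ Uniform Size of the Cumulant Exclusion Test and of the 2SLS $t$-Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The cumulant test of the exclusion restriction in \citet{delbianco2026} divides a ratio of Hankel determinants by a bootstrap standard error. We find its size when the denominator may vanish. The answer depends on the number of bootstrap draws $B$ and on the correlation $\varrho$ between the two residuals. As $B$ grows, the size over all identification strengths tends to the nominal level if $B(1-\varrho^2)$ exceeds a constant, and to one if $B(1-\varrho^2)\to0$. The cost is a hidden pretest: power vanishes when a rank noncentrality is below $\log B$, and is undiminished above it. The same mechanism protects the just-identified 2SLS $t$-test against weak instruments. There we find the sharp constant, about $8.5$ at the 5\% level, whereas conventional standard errors require $|\varrho|\le0.565$. For large finite $B$ the 2SLS size is then exactly nominal at levels above 1.94\%, and this fails at lower levels.
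\end{abstract}

\section{Introduction}\label{sec:intro}

Take a linear model with a single instrument and a latent confounder $H$,
\begin{equation}\label{eq:model}
X=\pi Z+v,\qquad Y=\beta X+\gamma Z+u,\qquad v=\lambda_1H+e_X,\qquad u=\lambda_2H+e_Y,
\end{equation}
with $Z,H,e_X,e_Y$ independent. \citet{delbianco2026} tests $\gamma=0$ through a ratio $\theta=N/D$ of two determinants of fourth-order cumulants, studentised by the standard deviation of $B$ bootstrap replicates. His justification needs $D\neq0$, which requires confounding and excess kurtosis in both $H$ and $e_X$. Wald tests of ratios are known to fail when the denominator can vanish \citep{gleser1987,dufour1997}, and he leaves robust inference as an extension. Yet in his simulations the test almost never rejects in the smallest samples, where $D$ is hardest to tell from zero. Is the test already valid without its identifying assumptions, and if so, why?

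It is valid provided that $B$ is large enough. Under weak identification a few resamples have a denominator very close to zero. They make the standard error grow like $\sqrt B$, while the estimate does not move. Proposition~\ref{prop:size} shows that this protects the test in every degenerate configuration of the cumulants, and that the number of draws needed is of exact order $1/(1-\varrho^2)$. Proposition~\ref{prop:power} gives the cost in power. Proposition~\ref{prop:iv} carries the argument to the ordinary 2SLS $t$-test, where it yields sharp constants.

Three lines of work are closest. First, \citet{hahn2021} show that bootstrap standard errors give conservative inference when the bootstrap distribution is consistent. We borrow their truncation argument for the strongly identified case. Under weak identification the bootstrap distribution is inconsistent (see \citealp{moreira2009}), so their result does not apply; \citet{cavaliere2025} use the inconsistency as a diagnostic. Second, \citet{lee2020} and \citet{angrist2024} show that the conventional 5\% 2SLS $t$-test is valid for every instrument strength only up to $|\varrho|=0.565$. With bootstrap standard errors we obtain a bound that tends to one, and we find its exact rate. Third, \citet{lewbel2024} and \citet{nath2026} estimate the one-factor model from higher moments. The latter study the same determinant $D$, prove normality of the estimated slopes when $D\ne0$, and warn that a cutoff on the $t$-ratio of $\hat D$ does not justify Wald inference. We know of no earlier result in which the number of bootstrap draws delivers size control under weak identification.

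The results are asymptotic. Except in Proposition~\ref{prop:size}(iii), the sample size tends to infinity first and $B$ second. Robust tests can also be built on purpose, in the manner of Anderson and Rubin. Our subject is the test that is actually run when software is asked for bootstrap standard errors.

\section{Model and limit experiment}\label{sec:model}

Let $v$ and $w$ be the population first-stage and 2SLS residuals, centred and, from now on, scaled to unit variance. Let $s_j$, $j=0,\dots,3$, be the joint cumulant of $4-j$ copies of $v$ and $j$ copies of $w$. Define the quadratic forms
\[
D(s)=s_0s_2-s_1^2,\qquad L(s)=s_0s_3-s_1s_2,\qquad N(s)=s_1s_3-s_2^2 .
\]
If $\gamma=0$ in \eqref{eq:model}, only $H$ contributes to $s_1,s_2,s_3$. These are then in geometric progression, so $N(s)=0$ whether or not $D(s)=0$. We take $N(s)=0$ as the null hypothesis.

The estimate is $\hat\theta=N(\hat s)/D(\hat s)$, computed from the standardised sample residuals. Let $S_B$ be the sample standard deviation, with divisor $B-1$, of $B\ge2$ nonparametric bootstrap replicates of $\hat\theta$. Undefined replicates are set to zero. The test rejects when $T=\hat\theta/S_B$ exceeds $z=\Phi^{-1}(1-\alpha/2)$ in absolute value.

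It helps to orthogonalise. Put $\varrho=\E vw$ and $\tau=\sqrt{1-\varrho^2}$, write $w=\varrho v+\tau w^\perp$, and let $x_0,\dots,x_3$ be the corresponding cumulants of $(v,w^\perp)$. Then $s=M_\varrho x$ for an invertible matrix $M_\varrho$. The numbers $D(s)$ and $N(s)$ are the determinants, in the basis $(v,w)$, of the bilinear forms $\cum(v,v,\cdot,\cdot)$ and $\cum(v,w,\cdot,\cdot)$. Changing basis to $(v,w^\perp)$ divides both by $\tau^2$. With $x_{0:2}=(x_0,x_1,x_2)$ and $x_{1:3}=(x_1,x_2,x_3)$, this gives
\begin{equation}\label{eq:Q}
\frac{N(s)}{D(s)}=\frac{Q(x)}{D(x)},\qquad Q(x)=D(\varrho x_{0:2}+\tau x_{1:3})=\varrho^2D(x)+\varrho\tau L(x)+\tau^2N(x).
\end{equation}
Set $\hat x=M_\varrho^{-1}\hat s$, so that $\hat\theta=Q(\hat x)/D(\hat x)$ exactly. Let $\Sigma$ be the asymptotic covariance matrix of $\sqrt n(\hat x-x)$.

\begin{assumption}\label{a:class}
The observations are i.i.d.\ with law in the class $\mathcal P(\tau_0)$ defined by the following conditions, for a fixed $K$ and for $\tau_0>0$: $\E|(Z,X,Y)|^9\le K$; $|\mathrm{Cov}(Z,X)|$ and the variances of the two unscaled residuals are at least $1/K$; the eigenvalues of $\Sigma$ lie in $[1/K,K]$; and $\tau\ge\tau_0$.
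\end{assumption}

The assumption does not restrict $D$. It allows Gaussian errors, no confounding, and cumulants that drift to zero at any rate. The matrix $\Sigma$ is nonsingular whenever $(v,w)$ has a density and is independent of $Z$, because the influence functions are polynomials whose leading terms $v^{4-j}(w^\perp)^j$ are linearly independent.

We take $K$ large enough to cover two null designs. The first is the Laplace design of \citet{delbianco2026}, which has $D\ne0$. The second is the family of \emph{Gaussian designs}: $\pi=1$, $\beta=\gamma=0$, $Z\sim\mathcal N(0,1)$, and $(v,u)$ standard bivariate normal with any correlation $\varrho\in[0,1)$. For these, $x=0$ and $\Sigma=\mathrm{diag}(24,6,4,6)$.

For $h\in\mathbb R^4$, the \emph{pair at $h$} consists of the polynomials
\[
p(y)\propto Q(h+y),\qquad q(y)\propto D(h+y),\qquad \|p\|=\|q\|=1,
\]
where $\|\cdot\|$ is the Euclidean norm of the coefficients. It is a \emph{null pair} if $p(0)=0$. Let $\xi_0,\dots,\xi_B$ be i.i.d.\ $\mathcal N(0,\Sigma)$. For a function $f$, let $S_B(f)$ be the sample standard deviation of $f(\xi_0+\xi_i)$, $i=1,\dots,B$, and put $T_B(f)=f(\xi_0)/S_B(f)$. We call this the \emph{limit experiment}. Below, $c$ and $C$ are positive constants, and $|y|_\Sigma^2=y'\Sigma^{-1}y$.

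\begin{lemma}\label{lem:limit}
Fix $B$ and $\tau_0$, and let $(p,q)$ be the pair at $h=\sqrt n\,x$. As $n\to\infty$, uniformly over $P\in\mathcal P(\tau_0)$,
\[
P(|T|>z)-\Pr(|T_B(p/q)|>z)\to0 .
\]
\end{lemma}

\begin{proof}
Take any sequence of laws, and a subsequence along which $\varrho$, $\Sigma$, $p$, $q$ and the moments up to order eight converge. The vector $\hat x$ is a smooth function of sample moments of order at most four. Apply Lyapunov's theorem to the sample, and conditionally to the resamples, and then the delta method. This shows that $\sqrt n(\hat x-x)$ and the $B$ vectors $\sqrt n(\hat x_i^*-\hat x)$ converge jointly to $(\xi_0,\dots,\xi_B)$.

Since $Q/D$ is homogeneous of degree zero, $\hat\theta$ is a constant times $p/q$ evaluated at $\sqrt n(\hat x-x)$. The replicates carry the same constant, which cancels in $|T|$. Let $f$ be the ratio of the limits of $p$ and $q$, both non-zero polynomials. The rational function $f(\xi_0)^2-z^2S_B(f)^2$ is not identically zero, as $\xi_1=\dots=\xi_B=0$ shows. It is therefore almost surely non-zero, and both probabilities converge to $\Pr(|T_B(f)|>z)$.
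\end{proof}

The test is protected only if the zeros of $q$ are true poles of $p/q$. Part (iii) of the next lemma bounds how nearly the two polynomials can cancel. Let $\mathcal V$ be the space of polynomials of degree at most two whose quadratic part is a linear combination of $D$, $L$ and $N$. It contains every $p$ and $q$.

\begin{lemma}\label{lem:algebra}
\begin{enumerate}
\item[(i)] Every non-constant member of $\mathcal V$ is irreducible.
\item[(ii)] A limit of denominators $q$ is $\pm1$, a non-constant affine function, or a multiple of some $D(h+\cdot)$. In the first case every limit of the corresponding numerators is affine.
\item[(iii)] There is an absolute constant $c>0$ such that $\|p-\lambda q\|\ge c\tau$ for every null pair and every real $\lambda$.
\item[(iv)] $\vol\{|y|\le R:|q(y)|\le\eta\}\le C\eta R^4$ for every denominator $q$, all $R\ge1$ and all $\eta>0$.
\end{enumerate}
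\end{lemma}

\begin{proof}
(i) Consider the Hessian of $aD+bL+dN$. If $a\ne0$, its leading $3\times3$ minor is $2a^3$. If $a=0$, its determinant is $b^4$. The form $N$ has rank three. So every non-zero combination has rank at least three, while a product of two linear forms has rank at most two.

(ii) Put $k=\varrho h_{0:2}+\tau h_{1:3}$. Then
\begin{align}
D(h+y)&=D(h)+h_2y_0-2h_1y_1+h_0y_2+D(y),\notag\\
Q(h+y)&=D(k)+(k_2,-2k_1,k_0)\cdot(\varrho y_{0:2}+\tau y_{1:3})+Q(y),\label{eq:expand}\\
\varrho D(h)&=k_0h_2-k_1h_1,\qquad \tau D(h)=k_1h_0-k_0h_1.\label{eq:syz}
\end{align}
If $h_{0:2}$ has a bounded subsequence, the limit of $q$ is of the third kind. Otherwise its quadratic part vanishes. If the limit is $\pm1$, then $|D(h)|/(1+|h_{0:2}|)\to\infty$, and \eqref{eq:syz} forces $|k|\to\infty$. The map $y\mapsto\varrho y_{0:2}+\tau y_{1:3}$ is onto for every $(\varrho,\tau)$ on the unit circle. By compactness, the linear part of \eqref{eq:expand} has norm at least $c|k|$. The quadratic part is bounded, so it disappears on normalising.

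(iii) Here $D(k)=0$, so $\|Q(h+\cdot)\|\le CM$ with $M=1+|k|$. If the claim fails, there is a sequence along which all coefficients of $E(y)=Q(h+y)-\lambda D(h+y)$ are $o(\tau M)$. The constant term, the coefficients of $y_j$, and three of the coefficients of $y_jy_l$ are
\begin{gather*}
E_\emptyset=-\lambda D(h),\qquad E_0=\varrho k_2-\lambda h_2,\qquad E_1=\tau k_2-2\varrho k_1+2\lambda h_1,\\
E_2=\varrho k_0-2\tau k_1-\lambda h_0,\qquad E_3=\tau k_0,\\
E_{02}=\varrho^2-\lambda,\qquad E_{03}=\varrho\tau,\qquad E_{13}=\tau^2 .
\end{gather*}
Since $E_{03}^2+E_{13}^2=\tau^2$, we have $M\to\infty$. From $E_3$ we get $k_0=o(M)$. Then $k_1^2=k_0k_2$ gives $k_1=o(M)$, $|k_2|\sim M$, and eventually $|k_0|\le|k_1|$. Using \eqref{eq:syz} and $k_1=\varrho h_1+\tau h_2$, one checks that
\[
\tau k_1k_2=2k_0E_0+k_1E_1-2\varrho E_\emptyset,\qquad
\varrho\tau k_2=2\tau E_0-\varrho E_1-2k_1E_{02}.
\]
The first identity gives $|k_1|=o(1+|k_1|)$, so $k_1\to0$. The second then gives $\varrho\to0$, so $\tau\to1$. Now $E_2$, $E_0$ and $E_1$ show that $\lambda h_0=o(M)$, $\lambda h_2=o(M)$ and $|\lambda h_1|\sim M/2$. Hence
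\[
\lambda E_\emptyset=(\lambda h_1)^2-(\lambda h_0)(\lambda h_2)\sim M^2/4 .
\]
But $\lambda=\varrho^2-E_{02}$ and $E_\emptyset$ are both $o(M)$, a contradiction.

(iv) Let $\nu=\|D(h+\cdot)\|$ and $\ell=|h_{0:2}|$. With $a=(x_0+x_2)/2$ and $b=(x_0-x_2)/2$,
\begin{equation}\label{eq:cone}
D(x)=a^2-(b^2+x_1^2).
\end{equation}
For fixed $(a,x_3)$, the set $|D|\le\eta\nu$ therefore has area at most $2\pi\eta\nu$. If $\ell\le10R$, then $\nu\le CR^2$ and the bound follows.

If $\ell>10R$, one partial derivative of $D(h+\cdot)$ has constant sign and modulus at least $\ell/3$ on the ball. The volume is then at most $CR^3\eta\nu/\ell$, which suffices when $\nu\le C_1R\ell$. When $\nu>C_1R\ell$ for a large absolute $C_1$, the constant term dominates and $|q|\ge1/2$ on the ball, so the bound is trivial.
\end{proof}

\begin{lemma}\label{lem:tails}
\begin{enumerate}
\item[(i)] Let denominators $q$ and polynomials $r\in\mathcal V$ converge to $q_\infty$ and $r_\infty$. Suppose that $q_\infty(y^\circ)=0$ and that $r_\infty$ is not a scalar multiple of $q_\infty$. Then there are $c,t_0>0$ such that, eventually,
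\[
\vol\{|y-y^\circ|\le1:|r(y)/q(y)|>t\}\ge c/t\qquad\text{for all }t\ge t_0 .
\]
\item[(ii)] For every denominator $q$, every $r\in\mathcal V$ with $\|r\|\le1$, and all $t>0$ and $R\ge0$,
\[
\Pr\big(|(r/q)(\xi_0+\xi_1)|>t,\ |\xi_1|_\Sigma\ge R\mid\xi_0\big)\le C(1+|\xi_0|)^6(1+R)^6e^{-R^2/2}/t .
\]
\item[(iii)] Let $\zeta_1,\dots,\zeta_B$ be i.i.d.\ with sample standard deviation $S$. Their law and the number $a>0$ may vary along a sequence. If $\Pr(|\zeta_1|>t)\le a/t$ for all $t$, then $\sum_i\zeta_i^2=O_p(a^2B^2)$. If $\Pr(|\zeta_1|>t)\ge a/t$ for all $t\ge t_0$, with $aB\to\infty$ and $\zeta_1=o_p(aB)$, then $a\sqrt B/S=O_p(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Lemma~\ref{lem:algebra}(i), $q_\infty$ does not divide $r_\infty$. By Lemma~\ref{lem:algebra}(ii), there are zeros of $q_\infty$ arbitrarily near $y^\circ$ at which $q_\infty=Ay_j+A'$ with $A\ne0$, where $A$ and $A'$ are polynomials free of $y_j$. Divide $A^2r_\infty$ by $q_\infty$ as polynomials in $y_j$. If $r_\infty$ vanished at all these zeros, the remainder would vanish on an open set, and the irreducible $q_\infty$ would divide $r_\infty$.

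So there is a point $y^1$ near $y^\circ$ with $q_\infty=0$, $\partial_jq_\infty\ne0$ and $r_\infty\ne0$. Choose a small box around $y^1$ on which, eventually, $|r|\ge c$ and $q$ changes sign along every segment in direction $j$. The gradient of $q$ is bounded on the box. For large $t$, each segment therefore contains an interval of length $c'/t$ on which $|q|<c/t$.

(ii) On the shell $R+m\le|\xi_1|_\Sigma<R+m+1$, the density of $\xi_1$ is at most $Ce^{-(R+m)^2/2}$. The point $\xi_0+\xi_1$ lies in a ball of radius $R_m=C(1+|\xi_0|)(R+m+1)$, where $|r|\le CR_m^2$. Apply Lemma~\ref{lem:algebra}(iv) with $\eta=CR_m^2/t$ and sum over $m\ge0$.

(iii) In the first case, $\Pr(\max_i|\zeta_i|>MaB)\le1/M$ and $\E[\zeta_1^2;|\zeta_1|\le MaB]\le2Ma^2B$ for every $M$. In the second, $\Pr(\max_i|\zeta_i|\le\eta aB)\le e^{-1/\eta}$ eventually for every $\eta>0$, and $S\ge\max_i|\zeta_i-\zeta_1|/\sqrt{2B}$.
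\end{proof}

\section{Size}\label{sec:size}

Let $\mathcal P_0(\tau_0)$ be the set of null laws in $\mathcal P(\tau_0)$. The asymptotic size with $B$ draws is
\[
\Sz(B,\tau_0)=\limsup_{n\to\infty}\ \sup_{P\in\mathcal P_0(\tau_0)}P(|T|>z).
\]

\begin{proposition}\label{prop:size}
Under Assumption~\ref{a:class},
\begin{enumerate}
\item[(i)] There is a finite $\kappa$, depending only on $K$ and $\alpha$, such that $\Sz(B,\kappa/\sqrt B)\to\alpha$ as $B\to\infty$.
\item[(ii)] If $B\tau_0^2\to0$, with $B$ fixed or not, then $\Sz(B,\tau_0)\to1$.
\item[(iii)] If $\tau_0$ is fixed and the test uses $B_n\to\infty$ draws, at any rate, then
\[
\limsup_{n\to\infty}\ \sup_{P\in\mathcal P_0(\tau_0)}P(|T|>z)\le\alpha .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) In the Laplace design $T$ converges to Student's $t_{B-1}$, so $\Sz\ge\alpha$ for large $B$. For the upper bound, Lemma~\ref{lem:limit} lets us work in the limit experiment. Consider a sequence of null pairs with $B\to\infty$ and put $f=p/q$. Write
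\[
p=\lambda q+\delta r,\qquad r\perp q,\quad\|r\|=1,\quad\lambda^2+\delta^2=1 .
\]
By Lemma~\ref{lem:algebra}(iii) we may take $\delta\ge c\tau$. Pass to a subsequence along which $\Sigma,p,q,r,\delta$ converge. There are two cases.

\emph{Regular case: $q\to\pm1$.} By Lemma~\ref{lem:algebra}(ii), $f$ converges pointwise to a non-zero linear form $l$. A sample variance is the average of $(\zeta_i-\zeta_{i'})^2/2$ over pairs, so clipping the replicates to $[-M,M]$ can only lower it. Given $\xi_0$, the clipped sample variance converges in probability to the variance $\sigma_M^2(\xi_0)$ of the clipped $l(\xi_0+\xi_1)$. This increases to $\mathrm{Var}\,l(\xi_1)$ as $M\to\infty$. The rejection probability thus has limit superior at most $\Pr(|l(\xi_0)|\ge z\sd l(\xi_1))=\alpha$.

\emph{Singular case: the limit of $q$ is not constant.} The limit then has a real zero, and the limit of $r$ is a unit vector orthogonal to it. Lemma~\ref{lem:tails}(i) and (iii), applied given $\xi_0$, show that $\sqrt B/S_B(r/q)=O_p(1)$. Since $S_B(f)=\delta S_B(r/q)$ and $f(\xi_0)=O_p(1)$,
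\begin{equation}\label{eq:singular}
T_B(f)=O_p\big(1/(\delta\sqrt B)\big).
\end{equation}

Suppose now that (i) fails for every $\kappa=1,2,\dots$. For each $\kappa$ there is a sequence with $B\to\infty$, $B\tau^2\ge\kappa^2$, and rejection probability bounded away from $\alpha$ from above. By the two cases, $\delta\to0$ along a subsequence. Pick one term with $B\ge\kappa$ and $\delta\le1/\kappa$. This defines a new sequence, indexed by $\kappa$, with rejection probabilities above $\alpha$. Along it, $0=p(0)=\lambda q(0)+\delta r(0)$ forces $q(0)\to0$, so it is singular. Also $\delta\sqrt B\ge c\kappa\to\infty$. By \eqref{eq:singular} its rejection probability tends to zero along a subsequence, a contradiction.

(ii) Use the Gaussian design with $\tau=\tau_0$. Then $h=0$, and by \eqref{eq:Q} the statistic in the limit experiment is
\begin{equation}\label{eq:gauss}
f=\varrho^2+\tau\,(\varrho L+\tau N)/D .
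\end{equation}
So $f(\xi_0)\to1$. Lemma~\ref{lem:tails}(ii) with $R=0$ and Lemma~\ref{lem:tails}(iii) give $S_B(f)=O_p(\tau\sqrt B)\to0$.

(iii) Take a sequence of null laws and a subsequence as in Lemma~\ref{lem:limit}, and let $f$ be the limit of $p/q$. Rescale $\hat\theta$ and its replicates by the constant in that proof, and clip the replicates to $[-M,M]$. The conditional law of $\sqrt n(\hat x^*-\hat x)$ converges in probability to $\mathcal N(0,\Sigma)$. The simulation error in the variance of bounded variables is $O_p(B_n^{-1/2})$. So the rescaled estimate and the clipped sample variance converge jointly to $f(\xi_0)$ and $\sigma_M^2(\xi_0)$, the conditional variance of the clipped $f(\xi_0+\xi_1)$.

The rejection probability therefore has limit superior at most $\Pr(|f(\xi_0)|\ge z\sigma_M(\xi_0))$ for every $M$. As $M\to\infty$, this tends to $\alpha$ in the regular case. In the singular case $\delta\ge c\tau_0$, so $f$ is not locally square integrable, by Lemma~\ref{lem:tails}(i). Then $\sigma_M\to\infty$ and the bound tends to zero.
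\end{proof}

\begin{remark}[The choice of standard error]
The protection comes from the extreme replicates. By \eqref{eq:gauss}, the delta-method standard error and the bootstrap interquartile range are both $O_p(\tau)$ in the Gaussian design, however large $B$ is. With either in place of $S_B$, the limit in (i) would be one for every $\kappa$.
\end{remark}

\begin{remark}[A condition that can be checked]
Under Assumption~\ref{a:class}, the sample correlation of the two residuals estimates $\varrho$ consistently, however weak the cumulants are. The quantity that governs size is thus made of an estimable number and a number the researcher chooses. Part (ii) is the form that the impossibility results of \citet{gleser1987} and \citet{dufour1997} take here: no fixed $B$ serves all $\varrho$.
\end{remark}

\section{Power}\label{sec:power}

Measure identification strength by
\[
\mathcal F=\min\{|y|_\Sigma^2:\ D(h+y)=0\}.
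\]
This is the noncentrality of the minimum-distance test \citep{cragg1997} that the Hankel matrix with entries $s_0,s_1,s_1,s_2$ is singular. Let $\Delta=p(0)/\sd(\nabla p(0)'\xi_1)$ be the noncentrality of the delta-method test of $N(s)=0$.

\begin{proposition}\label{prop:power}
In the limit experiment, take any sequence of pairs, null or not, with $\tau\ge\tau_0$, eigenvalues of $\Sigma$ in $[1/K,K]$, and $B\to\infty$.
\begin{enumerate}
\item[(i)] If $\limsup\mathcal F/\log B<1$, then $T_B(p/q)\to0$ in probability.
\item[(ii)] If $\liminf\mathcal F/\log B>1$, then $\Pr(|T_B(p/q)|>z)-\Pr(|\mathcal N(\Delta,1)|>z)\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
We pass to convergent subsequences and condition on $\xi_0$.

(i) Let $y^\circ$ attain the minimum that defines $\mathcal F$, and let $(\tilde p,\tilde q)$ be the pair at $h+y^\circ$. Then $\tilde q(0)=0$. We may replace $p/q$ by its constant multiple $f(y)=(\tilde p/\tilde q)(y-y^\circ)$.

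The limits of $\tilde p$ and $\tilde q$ are not proportional. If they were, $\tilde p$ would eventually change sign in the unit ball and so vanish at some $y^1$ there. The pair at $h+y^\circ+y^1$ would be null. Translations by vectors of length at most one are uniformly bounded on $\mathcal V$, so this pair would violate Lemma~\ref{lem:algebra}(iii).

Lemma~\ref{lem:tails}(i) now gives $\Pr(|f(\xi_0+\xi_1)|>t\mid\xi_0)\ge a/t$ for $t\ge t_0$, with
\[
a=c\exp\{-(\sqrt{\mathcal F}+|\xi_0|_\Sigma+C)^2/2\}\ge B^{-1/2+\eta}
\]
eventually, for some $\eta>0$. Translation by $y^\circ$ changes norms on $\mathcal V$ by a factor of at most $C(1+\mathcal F)$. Hence $f(\xi_0)$ and $f(\xi_0+\xi_1)$ are $O_p(\log^2B)$. By Lemma~\ref{lem:tails}(iii), $T_B(f)=O_p(B^{-\eta}\log^2B)$.

(ii) A non-constant limit of $q$ would change sign, and $\mathcal F$ would be bounded. So $q\to\pm1$, and $f=p/q$ converges pointwise to a non-zero affine function $l$. It suffices to show that $S_B(f)\to\sd l(\xi_1)$. If $l$ is not constant, the claim then follows by Slutsky's lemma. If it is, both $|T_B|$ and $|\Delta|$ diverge.

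Let $d(y)$ be the distance in $|\cdot|_\Sigma$ from $h+y$ to $\{D=0\}$. Factoring \eqref{eq:cone} as a difference of squares shows that $|D(h+y)|$ is within constant factors of $d(y)\,|(h+y)_{0:2}|$. Also $d(y)\le C|(h+y)_{0:2}|$. Fix a small $\eta>0$. If $|y|_\Sigma\le(1-\eta)\sqrt{\mathcal F}$, then $d(y)\ge\eta d(0)$ and $|h_{0:2}|\le C\eta^{-1}|(h+y)_{0:2}|$. Therefore $|q(y)|\ge c\eta^2|q(0)|$.

Split the replicates according to whether $|\xi_i|_\Sigma<(1-2\eta)\sqrt{\mathcal F}$. The inner ones are eventually bounded by $C\eta^{-2}(1+|\xi_0|+|\xi_i|)^2$. Their contributions to the first two sample moments converge to the conditional moments of $l(\xi_0+\xi_1)$. By Lemma~\ref{lem:tails}(ii), the outer ones have tails at most $a/t$ with
\[
a=O\big(\mathcal F^3e^{-(1-2\eta)^2\mathcal F/2}\big)=o(B^{-1/2})
\]
when $\eta$ is small enough. Their mean square is $O_p(a^2B)\to0$.
\end{proof}

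\begin{remark}[A hidden pretest]
The test behaves as though it first checked whether $\mathcal F>\log B$, and accepted the null otherwise. Below the threshold, $p$-values tend to one for every value of $\gamma$. Extra draws therefore do more than reduce simulation noise. They change the test.
\end{remark}

\section{Application: the 2SLS $t$-test}\label{sec:iv}

Now maintain $\gamma=0$, let the instrument be arbitrarily weak, and test the true value of $\beta$ using the bootstrap standard error of $\hat\beta_{IV}$. The estimation error is the ratio of the sample covariances of $Z$ with $u$ and with $X$. When these satisfy a uniform, nondegenerate central limit theorem in the sample and in the resamples, the proof of Lemma~\ref{lem:limit} applies unchanged. It leads to the normal model of \citet{staiger1997}, with estimate and replicates
\[
\frac{U_0}{\mu+V_0},\qquad \frac{U_0+U_i}{\mu+V_0+V_i}\quad(i=1,\dots,B).
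\]
The pairs $(U_i,V_i)$, $i\ge0$, are i.i.d.\ standard bivariate normal with correlation $\varrho\in(-1,1)$. Here $\varrho$ is the degree of endogeneity and $\mu^2+1$ is the mean of the first-stage $F$. Again $\tau=\sqrt{1-\varrho^2}$.

Let $\Pi_B(\mu,\varrho)$, $\mu\ge0$, be the rejection probability with the two-sided Student $t_{B-1}$ critical value $z_B$. Then $\Pi_B(\mu,\varrho)\to\alpha$ as $\mu\to\infty$. We first need an expansion in $1/\mu$ that is uniform in $B$, although the replicates have no moments.

\begin{lemma}\label{lem:expansion}
There are $B_1$ and numbers $A_B(\varrho)$ such that, as $\mu\to\infty$,
\[
\Pi_B(\mu,\varrho)\le\alpha+A_B(\varrho)\mu^{-2}+O(\mu^{-5/2})
\]
uniformly in $B\ge B_1$ and $\varrho$. For each fixed $B\ge B_1$ this holds with equality. As $B\to\infty$, uniformly in $\varrho$,
\begin{equation}\label{eq:A}
A_B(\varrho)\to-z\phi(z)\big\{3+z^2+\varrho^2(5+3z^2-z^4)\big\}.
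\end{equation}
\end{lemma}

\begin{proof}
Put $\epsilon=1/\mu$. Multiply the estimate and the replicates by $\mu+V_0$, and subtract $U_0$ from the replicates. The test rejects when $U_0^2>z_B^2S^2$, where $S^2$ is the sample variance of
\[
\zeta_i=U_i-\frac{\epsilon V_i(U_0+U_i)}{1+\epsilon(V_0+V_i)} .
\]
Call an index $i\ge0$ good if $|U_i|,|V_i|\le\epsilon^{-1/20}$. Write $S^2$ as the average of $(\zeta_i-\zeta_{i'})^2/2$ over pairs, and replace by zero the terms with a bad index. The result $\underline S^2$ is at most $S^2$. For fixed $B$ the two are equal with probability $1-O(\epsilon^3)$. It suffices to expand $\Pr(U_0^2>z_B^2\underline S^2)$ uniformly.

If index $0$ is good, each retained term equals its second-order Taylor polynomial in $\epsilon$ up to $O(\epsilon^{11/4})$. Adding the Taylor polynomials of the dropped terms changes the average by a variable with absolute mean $O(\epsilon^{10})$, uniformly in $B$, by the Gaussian tail bound.

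Write $V_0=\varrho U_0+\tau W_0$ with $W_0$ independent of $U_0$, and let $\langle\cdot,\cdot\rangle$ denote sample covariance over $i=1,\dots,B$. Outside an event of probability $O(\epsilon^3)$,
\[
z_B^2\underline S^2=\sigma^2+\epsilon(b_1U_0+d_1)+\epsilon^2(a_2U_0^2+b_2U_0+d_2)+O(\epsilon^{11/4}),
\]
where
\begin{gather*}
\sigma^2=z_B^2\langle U,U\rangle,\qquad b_1=-2z_B^2\langle U,V\rangle,\qquad d_1=-2z_B^2\langle U,UV\rangle,\\
a_2=z_B^2\big(\langle V,V\rangle+2\varrho\langle U,V\rangle\big),\\
d_2=z_B^2\big(\langle UV,UV\rangle+2\langle U,UV^2\rangle+2\tau W_0\langle U,UV\rangle\big),
\end{gather*}
and $b_2$ is a similar expression whose value is not needed. These coefficients are independent of $U_0$, and each of their moments is bounded uniformly in $B$ and $\varrho$. For $B\ge B_1$, so is $\E\sigma^{-300}$. At a further cost of $O(\epsilon^3)$, we may assume that the coefficients and $1/\sigma$ are at most $\epsilon^{-1/100}$ in modulus.

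Completing the square places the rejection event between two events of the form $(U_0-\omega)^2>t$, where $\omega$ and $t$ are independent of $U_0$ and
\[
\omega=\epsilon b_1/2+O(\epsilon^{7/4}),\qquad t=\sigma^2+\epsilon d_1+\epsilon^2(d_2+a_2\sigma^2+b_1^2/4)+O(\epsilon^{11/4}).
\]
Let $\Gamma(t)=2\Phi(-\sqrt t)$. Such an event has conditional probability $\Gamma(t)+\omega^2\sqrt t\,\phi(\sqrt t)+O(\omega^4)$. Expand around $t=\sigma^2$, using $|\Gamma^{(m)}(t)|\le C(1+t^{1/2-m})$ for $m\le3$. Then take expectations, and remove the restriction on the coefficients by the Cauchy--Schwarz inequality. The result is
\[
\E\Gamma(\sigma^2)+\epsilon\,\E[\Gamma'(\sigma^2)d_1]+\epsilon^2A_B(\varrho)+O(\epsilon^{5/2}),
\]
with
\[
A_B(\varrho)=\E\big[\Gamma'(\sigma^2)(d_2+a_2\sigma^2+b_1^2/4)+\Gamma''(\sigma^2)d_1^2/2+\sigma\phi(\sigma)b_1^2/4\big].
\]
The first term is exactly $\alpha$, by the definition of $z_B$. The second is zero, because changing the signs of all the draws reverses $d_1$ and fixes $\sigma$. Finally, uniformly in $\varrho$ and in every $L^m$,
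\[
\sigma\to z,\quad b_1\to-2z^2\varrho,\quad d_1\to0,\quad a_2\to z^2(1+2\varrho^2),\quad d_2\to z^2(3+5\varrho^2).
\]
With $\Gamma'(z^2)=-\phi(z)/z$, this gives \eqref{eq:A}.
\end{proof}

For independent standard normals $G,V,W$, define
\[
\psi(t)=\E|t+G|,\qquad \Psi(t)=\Pr\big(|G|\,e^{V^2/2}>t\,\psi(W)\big).
\]
The function $\Psi$ decreases continuously and strictly from $\Psi(0)=1$ to $\Psi(\infty)=0$. Let $\kappa_\alpha$ solve $\Psi(z\kappa_\alpha)=\alpha$.

\begin{proposition}\label{prop:iv}
In the normal model above,
\begin{enumerate}
\item[(i)] If $B\to\infty$ and $B(1-\varrho^2)\to\kappa^2\in[0,\infty]$, then
\[
\sup_\mu\Pi_B(\mu,\varrho)\to\max\{\alpha,\Psi(z\kappa)\}.
\]
The limit equals $\alpha$ if and only if $\kappa\ge\kappa_\alpha$.
\item[(ii)] Suppose $z^2<2+2\sqrt3$. For every $\kappa>\kappa_\alpha$ there is $B_0$ such that $\sup_\mu\Pi_B(\mu,\varrho)=\alpha$ exactly, whenever $B\ge B_0$ and $B(1-\varrho^2)\ge\kappa^2$.
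\item[(iii)] Suppose $z^2>2+2\sqrt3$. There are $\bar\varrho<1$ and $B_0$ such that $\sup_\mu\Pi_B(\mu,\varrho)>\alpha$ whenever $B\ge B_0$ and $|\varrho|\ge\bar\varrho$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Take any sequence of values of $\mu$ and pass to subsequences. If $\mu\to\infty$, the regular case of Proposition~\ref{prop:size} gives $\limsup\Pi_B\le\alpha$.

Suppose instead that $\mu\to\mu_\infty<\infty$. This time write $U_i=\varrho V_i+\tau W_i$, with $W_i$ independent of $V_i$, and put $\delta^2=\tau^2+\varrho^2\mu^2$. The estimate is $\varrho+(\tau W_0-\varrho\mu)/(\mu+V_0)$. The replicates are $\varrho+\delta\zeta_i$, where
\[
\zeta_i=\frac{J_i}{\mu+V_0+V_i},\qquad J_i=\frac{\tau(W_0+W_i)-\varrho\mu}{\delta}.
\]
Condition on $(V_0,W_0)$. The numerator and denominator of $\zeta_i$ are then independent, and along a subsequence $\E|J_1|\to\bar J\in(0,\infty)$. Substitute $|J_1|y/B$ for the denominator. Dominated convergence gives, for $t>0$,
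\begin{align*}
B\,\E\big[1-e^{-t\zeta_1^2/B^2}\big]&=\E\Big[|J_1|\int_{\mathbb R}(1-e^{-t/y^2})\,\phi\big(|J_1|y/B-\mu-V_0\big)\,dy\Big]\\
&\to2\sqrt{\pi t}\,\bar J\,\phi(\mu_\infty+V_0).
\end{align*}
The variable $a^2/G^2$ has Laplace transform $e^{-a\sqrt{2t}}$. The tails of $\zeta_1$ are $O(1/t)$, so the sample mean of the $\zeta_i$ is $O_p(\log B)$ and is negligible. Hence, conditionally,
\[
\frac{S_B}{\delta\sqrt B}\ \Rightarrow\ \frac{\bar J\,e^{-(\mu_\infty+V_0)^2/2}}{|G|}.
\]

If $\delta\sqrt B\to\infty$, then $\Pi_B\to0$. Otherwise $\kappa<\infty$, $|\varrho|\to1$, $\mu_\infty=0$, and we may assume $\varrho\mu\sqrt B\to m$. The estimate then tends to one in modulus. For $\kappa>0$ it follows that
\[
\Pi_B\to\Pr\big(|G|e^{V_0^2/2}>z\kappa\,\psi(W_0-m/\kappa)\big)\le\Psi(z\kappa).
\]
The inequality holds because $\psi$ is even and increasing on $[0,\infty)$, and $|W_0-m/\kappa|$ is stochastically smallest at $m=0$. For $\kappa=0$ the bound $\Psi(0)=1$ is trivial. In every case $\mu=0$ attains $\Psi(z\kappa)$ in the limit, and $\sup_\mu\Pi_B\ge\alpha$ for all $B$.

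(ii) The braces in \eqref{eq:A} are affine in $\varrho^2$. They equal $3+z^2$ at $\varrho=0$ and $8+4z^2-z^4$ at $\varrho^2=1$. Both values are positive when $z^2<2+2\sqrt3$. By Lemma~\ref{lem:expansion} there is $\mu_0$ such that $\Pi_B<\alpha$ for all $\mu\ge\mu_0$, all $\varrho$ and all large $B$. On the set where $\mu\le\mu_0$ and $B\tau^2\ge\kappa^2$, the proof of (i) shows that $\limsup_B\sup\Pi_B\le\Psi(z\kappa)<\alpha$.

(iii) Now $8+4z^2-z^4<0$, so $A_B(\varrho)>0$ for large $B$ and $|\varrho|$ near one. The equality in Lemma~\ref{lem:expansion} gives $\Pi_B>\alpha$ for large $\mu$.
\end{proof}

\begin{remark}[The constants]
The boundary $z^2=2+2\sqrt3$ corresponds to $\alpha\approx1.94\%$. So (ii) covers the 5\% and 10\% tests, and (iii) covers the 1\% test. A coarse quadrature gives $\kappa_{0.05}^2\approx8.5$; no proof uses this value. The admissible endogeneity at the 5\% level is thus about $|\varrho|\le(1-8.5/B)^{1/2}$ for large $B$, against $0.565$ with conventional standard errors.
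\end{remark}

\begin{remark}[What is not proved]
We have no explicit value for $B_0$. Proposition~\ref{prop:power} suggests that it may be very large, since the implicit screen rises only logarithmically in $B$. Exact size at a given number of draws, such as $199$, is not claimed. Nor do we know the best $\kappa$ in Proposition~\ref{prop:size}(i).
\end{remark}

\section{The Monte Carlo and Card evidence revisited}\label{sec:evidence}

We ran no simulations, but the results offer a reading of the tables in \citet{delbianco2026}. His null designs have $\varrho=1/2$ and $B=199$, so $B\tau^2\approx149$. With Laplace errors and $n=500$, the rejection frequency is $0.000$ under the null and at most $0.004$ under the alternatives. Size and power collapse together, as in Proposition~\ref{prop:power}(i). At $n=4000$ the null frequency is $0.056$ and power reaches $0.984$, as in part (ii).

His application to the \citet{card1995} data uses $B=1999$. The value of $|\hat\varrho|$ can be recovered from his Table~2. It is the naive OLS coefficient on $Z$ divided by $\hat\pi\sqrt F\,\mathrm{se}(\hat\beta_{IV})$, if that standard error is the homoskedastic one. This gives about $0.67$ without covariates and $0.28$ with them, so $B\hat\tau^2$ exceeds $1000$ in both cases.

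The $t$-ratios of $\hat D$ are below $0.5$, which points to the singular regime. There, by Lemma~\ref{lem:tails}, the standard error is random and of order $\sqrt B$. The reported values $12.7$ and $51.4$, and the $p$-values near one, then reflect the number of draws as well as the data. They agree with his conclusion that the sample is uninformative, but they are not estimates of a sampling standard deviation.

\section{Concluding remarks}

The cumulant test needs non-Gaussianity and confounding for its power. With enough bootstrap draws it does not need them for its size. The failure of the bootstrap variance to converge is what supplies the protection, and an outlier-resistant standard error would remove it. The same holds for the just-identified 2SLS $t$-test. In both cases the number of draws must be of order $1/(1-\varrho^2)$, and it should be reported as part of the definition of the test. Explicit bounds for moderate $B$, and the larger Hankel determinants that arise with several confounders, remain open.

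\begin{thebibliography}{99}

\bibitem[Angrist \& Koles\'ar(2024)]{angrist2024} Angrist, J., \& Koles\'ar, M. (2024). One instrument to rule them all: The bias and coverage of just-ID IV. \textit{Journal of Econometrics}, 240(2). arXiv:2110.10556.

\bibitem[Card(1995)]{card1995} Card, D. (1995). Using geographic variation in college proximity to estimate the return to schooling. In \textit{Aspects of Labour Market Behaviour} (pp. 201--222). University of Toronto Press.

\bibitem[Cavaliere et al.(2025)]{cavaliere2025} Cavaliere, G., Fanelli, L., \& Georgiev, I. (2025). Bootstrap diagnostic tests. arXiv:2509.01351.

\bibitem[Cragg \& Donald(1997)]{cragg1997} Cragg, J.~G., \& Donald, S.~G. (1997). Inferring the rank of a matrix. \textit{Journal of Econometrics}, 76, 223--250.

\bibitem[Delbianco(2026)]{delbianco2026} Delbianco, F. (2026). Testing the exclusion restriction with a single instrument: Identification through fourth-order cumulants under latent confounding. arXiv:2603.13505.

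\bibitem[Dufour(1997)]{dufour1997} Dufour, J.-M. (1997). Some impossibility theorems in econometrics with applications to structural and dynamic models. \textit{Econometrica}, 65(6), 1365--1387.

\bibitem[Gleser \& Hwang(1987)]{gleser1987} Gleser, L.~J., \& Hwang, J.~T. (1987). The nonexistence of $100(1-\alpha)\%$ confidence sets of finite expected diameter in errors-in-variables and related models. \textit{Annals of Statistics}, 15(4), 1351--1362.

\bibitem[Hahn \& Liao(2021)]{hahn2021} Hahn, J., \& Liao, Z. (2021). Bootstrap standard error estimates and inference. \textit{Econometrica}, 89(4), 1963--1977.

\bibitem[Lee et al.(2020)]{lee2020} Lee, D.~S., McCrary, J., Moreira, M.~J., \& Porter, J. (2020). Valid $t$-ratio inference for IV. arXiv:2010.05058. Revised version in \textit{American Economic Review}, 112(10), 2022.

\bibitem[Lewbel et al.(2024)]{lewbel2024} Lewbel, A., Schennach, S.~M., \& Zhang, L. (2024). Identification of a triangular two equation system without instruments. \textit{Journal of Business \& Economic Statistics}, 42(1), 14--25.

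\bibitem[Moreira et al.(2009)]{moreira2009} Moreira, M.~J., Porter, J.~R., \& Suarez, G.~A. (2009). Bootstrap validity for the score test when instruments may be weak. \textit{Journal of Econometrics}, 149(1), 52--64.

\bibitem[Nath \& Yuan(2026)]{nath2026} Nath, A., \& Yuan, M. (2026). Linear regression beyond covariance: Latent slope spectra from higher-order cumulants. arXiv:2610.17772.

\bibitem[Staiger \& Stock(1997)]{staiger1997} Staiger, D., \& Stock, J.~H. (1997). Instrumental variables regression with weak instruments. \textit{Econometrica}, 65(3), 557--586.

\end{thebibliography}

\end{document}
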